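# Syntactic Models of Semistrict CaTT in Homotopy Type Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benjamin has translated CaTT, the type theory of weak ω-categories, into the identity types of Martin-Löf type theory. We study whether such a translation exists for the semistrict variants of CaTT. Identity types may be replaced by any equivalent family, but variables must go to variables and the semistrict equations must become definitional. The target is intensional type theory with function extensionality and η-rules for functions and pairs. For every N, we show that every type carries, in dimension at most N, a model of the strictly associative theory. This model also validates all rules of the strictly associative and unital theory, except the pruning of non-standard coherences. The exception cannot be removed: under the usual normalisation properties of the target, a type carries a model of the strictly unital theory if and only if it is provably a 1-type.

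## 1 Introduction

The iterated identity types of a type form a weak ω-groupoid [19, 25]. Benjamin [4] turned this fact into a tool by translating the type theory CaTT of Finster and Mimram [10] into Martin-Löf type theory, so that proofs about ω-categories produce proofs about identity types. The translation inherits a drawback of CaTT, which is that every associator and unitor must be written out. The semistrict theories $\mathsf{CaTT}_{su}$, $\mathsf{CaTT}_{sa}$ and $\mathsf{CaTT}_{sua}$ [11, 12, 13] absorb these cells into definitional equality, and it is their proofs that one would most like to export.

On identity types themselves the semistrict equations fail, since concatenation is not definitionally associative. But one may encode paths differently, and concatenation becomes associative and unital when a path is represented by a function. We determine how far such encodings can go in higher dimensions.

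**Contributions.** The theory $\mathsf{CaTT}_{sua}$ has four equality rules: insertion, disc removal, endo-coherence removal and pruning. We work in intensional type theory with function extensionality and η for functions and pairs. A model *presents* a type $B$ when its cells are equivalent to the iterated identity types of $B$.

- For every $N$ and every $B$, we construct a syntactic model in dimension at most $N$ that presents $B$. It validates the first three rules for all coherences, and pruning for standard coherences (Theorem 7). Thus all standard composites are definitionally associative and unital, and the whole of $\mathsf{CaTT}_{sa}$ is interpreted up to dimension $N$. The model depends on $N$, and its cells lie in the $N$-th universe.
- Assume the usual normalisation properties (T1) and (T2) of Section 2. Then $B$ is presented by a model of $\mathsf{CaTT}_{su}$, or of $\mathsf{CaTT}_{sua}$, exactly when $B$ is provably a 1-type (Theorem 11). The obstruction applies to every encoding, and needs only pruning and disc removal in dimension at most 3.

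Hence a set of these rules containing disc removal can be made definitional for an arbitrary type, in each finite dimension, exactly when it omits pruning (Corollary 12). Proofs made in our model can be converted into ordinary identity proofs (Proposition 13).

**Related works.** The representation of $x=y$ by $\prod_z(z=x\to z=y)$ is a form of the Yoneda lemma [9]. The agda-unimath library uses it to obtain strict laws for concatenation [22]. Section 4 extends it to whiskerings in every dimension, using the precategories of Forest and Mimram [14]. Section 5 treats the coherences with a variant of Leibniz equality. We know of no earlier model of a semistrict variant of CaTT on the types of an unmodified intensional type theory.

One can instead add equations to the type theory [2, 17]. Theorem 11 shows that for strictly unital ω-categories some such change is necessary. Recent works axiomatise a strict equality of higher cells [8], and apply Cayley's idea to infinite coherence under an extra axiom [26].

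Our negative result starts from the sequentiality of the λ-calculus, that is, from the undefinability of parallel-or [20, 5], [3, §14.4]. Lemma 8 is a version of this classical fact. The result resembles Simpson's theorem that strict 3-groupoids miss the 2-sphere [23], but it is not of homotopical origin: Gray-groupoids have strict units and model all 3-types [16].

**Overview of the paper.** Sections 2 and 3 fix the target and source theories. Section 4 translates composites, and Section 5 extends the translation to all coherences. Section 6 proves the obstruction. Section 7 returns to the generation of identity proofs, with the Eckmann-Hilton cell as an example.

## 2 Overview of the target type theory

We write $a=b$ for identity types and $a\equiv b$ for definitional equality. The theory $\mathbb T$ has Π-types, Σ-types, identity types, a unit type, non-cumulative universes $\mathcal U_0,\mathcal U_1,\dots$, and the axiom of function extensionality. It may have further axioms, such as univalence, and further inductive types with their recursors. Everything takes place in a fixed context containing a type $B:\mathcal U_0$, which may be a variable.

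Definitional equality is generated by β, the computation rules for projections and recursors, and η for Π and Σ. There is no η-rule for the unit type and no definitional proof irrelevance. Abstractions and pairs carry no type annotations.

*Reduction* refers to all these rules except η. A normal form is either a constructor applied to normal forms, or *neutral*. A neutral term is a variable or an axiom, called its *head*, followed by eliminations whose other arguments are normal. We call *η-equivalence* the congruence on pre-terms generated by $\lambda w.\,t\,w\sim t$, for $w$ not in $t$, and $(\mathrm{pr}_1t,\mathrm{pr}_2t)\sim t$. It preserves free variables.

In Section 6, and only there, we use inversion of the typing rules and the following properties.

- **(T1)** Reduction preserves typing and definitional equality, and every well-typed term or type reduces to a normal form.
- **(T2)** Two normal types, or two normal terms of the same type, are definitionally equal if and only if they are η-equivalent.

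These are the standard properties behind untyped conversion checking; see [1, 7, 18]. Adding axioms does not affect them, since an axiom behaves as a variable.

## 3 The semistrict variants of CaTT

### 3.1 Ps-contexts as trees

We use the presentation of CaTT in [4]. Its types are $\star$ and $u\to v$, and its terms are variables and instances $\mathsf{coh}_{\Delta,u\to v}[\gamma]$ of coherences. Here $\Delta$ is a ps-context, and for some $i\in\{\dim\Delta-1,\dim\Delta\}$ the terms $u,v$ with their types use exactly the variables of $\partial_i^-\Delta$ and $\partial_i^+\Delta$. A coherence of dimension $n$ has $\dim\Delta\le n$, and $\dim\Delta<n$ if $u$ and $v$ are the same term.

A ps-context is a planar rooted tree. The root carries the first variable $\alpha_{\rm root}:\star$. A node $\nu$ at height $d\geq1$ carries two variables $y_\nu$ and $\alpha_\nu:x_\nu\to y_\nu$, with $\alpha_\nu$ of dimension $d$. The source $x_\nu$ is the variable $\alpha$ of the parent if $\nu$ is a first child, and the variable $y$ of the previous sibling otherwise. The linear tree of height $n$ is the disc $D^n$.

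For $n\ge\max(1,\dim\Delta)$, the *standard coherence* $C^n_\Delta$ has as source and target the standard $(n-1)$-terms of $\partial^\mp_{n-1}\Delta$. The standard $m$-term of $\Theta$ is the top variable if $\Theta=D^m$, and $C^m_\Theta$ otherwise. Binary composites and whiskerings are standard coherences, as is the identity $\mathsf{id}=C^{n+1}_{D^n}$.

### 3.2 The equality rules

We state each rule for the generic instance of a ps-context. The rules are closed under substitution and congruence, including congruence in the type of a coherence; see [21] for details.

- **(disc)** $C^n_{D^n}$ is equal to the top variable of $D^n$.
- **(endo)** $\mathsf{coh}_{\Delta,u\to u}\equiv\mathsf{id}(u)$.
- **(prune)** Let $\Delta'$ be $\Delta$ with a non-root leaf $\nu$ removed. Let $\pi$ send $y_\nu$ to $x_\nu$ and $\alpha_\nu$ to $\mathsf{id}(x_\nu)$, and fix the other variables. Then $\mathsf{coh}_{\Delta,A}[\pi]\equiv\mathsf{coh}_{\Delta',A[\pi]}$.
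- **(ins)** Choose a nonempty block of consecutive branches above a node of $\Delta'$, and let $\Theta$ be the sub-ps-context that it generates. Obtain $\Delta$ by replacing the block with one linear branch reaching height $\dim\Theta$. Let $\kappa$ send the top variable of this branch to $C^{\dim\Theta}_\Theta$, send its boundary to the boundary of that term, and fix the other variables. Then $\mathsf{coh}_{\Delta,A}[\kappa]\equiv\mathsf{coh}_{\Delta',A[\kappa]}$.

The theory $\mathsf{CaTT}_{su}$ has the first three rules, $\mathsf{CaTT}_{sa}$ has the last, and $\mathsf{CaTT}_{sua}$ has all four. In [13], pruning appears as the insertion of an identity. We write $\mathsf{CaTT}^-_{sua}$ for the theory with all four rules in which (prune) is restricted to the case where $\mathsf{coh}_{\Delta,A}$ is standard.

### 3.3 Syntactic models

A *globular family* $H$ in $\mathbb T$ consists of a type $H_0$ of 0-cells and, for parallel $n$-cells $f,g$, a type $H(f,g)$ of $(n+1)$-cells. The index $n$ is external.

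Let $N\le\infty$. A *syntactic model in dimension at most $N$* (compare [6]) is a globular family together with a term for each coherence of dimension at most $N$. These data determine a translation. It sends $\star$ to $H_0$, arrow types to $H(-,-)$, variables to variables, and instances of coherences to substitution instances of the chosen terms. We require it to preserve typing and definitional equality in dimension at most $N$.

The model *presents* $B$ if $\mathbb T$ proves that $H_0\simeq B$ and that $\sum_gH(f,g)$ is contractible for every cell $f$ of dimension less than $N$. The second condition says that the map $(f=g)\to H(f,g)$ sending $\mathsf{refl}$ to the identity is an equivalence. The translation of [4] is a model of CaTT that presents $B$.

## 4 Translation of composites

### 4.1 Precategories

An *$n$-boundary* is the tuple of iterated sources and targets of an $n$-cell. Tuples of this kind stand for telescopes, so the 0-boundary is empty. A *precategory* is a globular family with the following structure for every $n$, all equations being definitional.

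- The $n$-cells over an $n$-boundary $b$ and the $(n+1)$-cells between them form a category. We write $1_f$ for its identities and $\alpha\cdot\beta$ for composition, in diagrammatic order.
- Every *$n$-whiskering* $K:b\to b'$ acts as a functor between these categories. The action respects identities and composition of whiskerings.

Whiskerings and their action on objects are defined by recursion. The only 0-whiskering is the empty one, which acts as the identity. An $(n+1)$-whiskering $(b,f,g)\to(b',f',g')$ is a triple $(K,l,r)$ with $K:b\to b'$, $l:H(f',Kf)$ and $r:H(Kg,g')$. Its action on $(n+1)$-cells and its composition are
$$(K,l,r)\,\alpha:=l\cdot K\alpha\cdot r,\qquad (K',l',r')(K,l,r):=(K'K,\ l'\cdot K'l,\ K'r\cdot r'),$$
and the identity is $(1,1,1)$. The laws for $n$ imply that $(n+1)$-whiskerings form a category acting on $(n+1)$-cells. The new data for $n+1$ are the category structure and the action on $(n+2)$-cells.

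**Lemma 1.** *There is a precategory $H^0$ in $\mathcal U_0$ with $H^0_0=B$ in which every $\sum_gH^0(f,g)$ is contractible.*

*Proof.* Suppose that $n$-cells, $n$-whiskerings and their action on $n$-cells are defined. For $n$-cells $f,g$ over $b$, put
$$H^0(f,g):=\prod_{b'}\ \prod_{K:b\to b'}\ \prod_{h}\ (h=Kf\to h=Kg),$$
where $h$ ranges over the $n$-cells over $b'$. Identities and composition are those of functions, pointwise in $(b',K,h)$. The action is $(K\alpha)(b'',K'):=\alpha(b'',K'K)$. All laws follow from β, η and the category laws for $n$-whiskerings.

The telescope $(b',K)$ is contractible. Indeed it is built from pairs $(f',l)$ and $(g',r)$, which are singletons by induction. The telescope of $h$ and a path $h=Kf$ is also contractible. By function extensionality, evaluation at $(b,1,f,\mathsf{refl})$ is therefore an equivalence $H^0(f,g)\simeq(f=g)$. ∎

### 4.2 Standard composites

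We write $a_j^-$ and $a_j^+$ for the $j$-dimensional source and target of a cell $a$. Let $a,b$ be $d$-cells of a precategory with $a_k^+\equiv b_k^-$, where $k<d$. For $k<j\le d$ define $(j-1)$-whiskerings by $L_{k+1}=R_{k+1}=1$ and
$$L_{j+1}:=(L_j,\ 1,\ R_jb_j^-),\qquad R_{j+1}:=(R_j,\ L_ja_j^+,\ 1).$$
Then $L_{j+1}a_j^+\equiv L_ja_j^+\cdot R_jb_j^-\equiv R_{j+1}b_j^-$, so we may put
$$a*_kb:=L_d\,a\cdot R_d\,b.\tag{1}$$

**Lemma 2.** *For $k<j<d$ we have $(a*_kb)_j^\pm\equiv a_j^\pm*_kb_j^\pm$. Moreover $1_a*_k1_b\equiv1_{a*_kb}$, the operation $*_k$ is associative, and the iterated identities on $k$-cells are its units.*

*Proof.* The first two claims follow from $L_{j+1}a_j^-\equiv a_j^-*_kb_j^-$ and $R_{j+1}b_j^+\equiv a_j^+*_kb_j^+$, and from functoriality. If $b$ is an iterated identity on a $k$-cell, then every $L_j$ is the identity, so $a*_kb\equiv a$. The other unit law is symmetric.

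For three cells $a,b,c$, start from identities at $j=k+1$ and put
$$\begin{aligned}
K^1_{j+1}&:=(K^1_j,\ 1,\ K^2_jb_j^-\cdot K^3_jc_j^-),\\
K^2_{j+1}&:=(K^2_j,\ K^1_ja_j^+,\ K^3_jc_j^-),\\
K^3_{j+1}&:=(K^3_j,\ K^1_ja_j^+\cdot K^2_jb_j^+,\ 1).
\end{aligned}$$
Let $L',R'$ be the whiskerings of the outer product in $(a*_kb)*_kc$. The composition formula gives $L'_jL_j\equiv K^1_j$, $L'_jR_j\equiv K^2_j$ and $R'_j\equiv K^3_j$ by induction on $j$. So this product is $K^1_da\cdot K^2_db\cdot K^3_dc$. The symmetric computation gives the same value for $a*_k(b*_kc)$. ∎

We compose cells of different dimensions by padding the lower one with identities. An *instance* of a ps-context $\Delta$ assigns cells to its variables. For $n\geq\dim\Delta$ we define its composite $\mathrm{std}^n_\Delta$ by recursion on the tree. The value at a leaf is its cell, padded to dimension $n$. The value at any other node of height $k$ is the $*_k$-product of the values at its children.

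A *merge* replaces two adjacent linear branches above a node of height $k$ by one linear branch, as high as the higher of the two. It acts on instances by replacing the top cells $a,b$ of the two branches with $a*_kb$.

**Lemma 3.** *The following hold in any precategory.*

1. *The source and target of $\mathrm{std}^n_\Delta$ are $\mathrm{std}^{n-1}_{\partial^\mp_{n-1}\Delta}$.*
2. *If $\theta$ is a merge or a pruning map, from instances of $\Delta'$ to instances of $\Delta$, then $\mathrm{std}^n_\Delta\circ\theta\equiv\mathrm{std}^n_{\Delta'}$.*
3. *Every merge has a definitional section.*
4. *The map $\kappa$ of rule (ins), with $\mathrm{std}$ in place of the standard coherence, is a composite of merges.*

*Proof.* The first claim follows from the boundary law of Lemma 2. The second follows from associativity for a merge and from the unit laws for a pruning map, together with the law for identities. For the third, put the given cell on the higher branch and iterated identities on the other. For the last, merge branches inside the block, highest branching first, until one linear branch remains. By the second claim applied to $\Theta$, its top cell is $\mathrm{std}^{\dim\Theta}_\Theta$. ∎

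## 5 Translation of coherences

In [4] a coherence is obtained by applying $\mathsf J$ to each cell of its ps-context. This does not validate (ins), because eliminating $\alpha\cdot\beta$ differs from eliminating $\alpha$ and $\beta$ in turn. We therefore let each cell carry its own eliminator, and compose eliminators when we compose cells. The motive of an eliminator mentions coherences of lower dimension, which need eliminators too. So we add one layer of eliminators for each dimension.

### 5.1 Cells that carry an eliminator

Fix a level $\ell$. For a type $T$ and $t,t':T$, let $\mathrm{Tr}_T(t,t')$ be the type of pairs $(e,\varepsilon)$ with
$$e:\prod_{P:T\to\mathcal U_\ell}(Pt\to Pt'),\qquad
\varepsilon:\prod_{P}\ \prod_{s:\prod_zPz}\ \prod_{d:Pt}\ (s\,t=d\to s\,t'=e\,P\,d).$$
Composing functions in both components makes these the morphisms of a definitional category, whose composition we write $\tau;\sigma$. A map $F:T\to T'$ induces a functor $F_*$, by precomposing $P$ and $s$ with $F$. We have $(GF)_*\equiv G_*F_*$ and $\mathrm{id}_*\equiv\mathrm{id}$. We write $\tau[P]$ for $e\,P$, so that $(F_*\tau)[P]\equiv\tau[P\circ F]$.

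If $T$ is contractible, so is $\mathrm{Tr}_T(t,t')$. Indeed, for fixed $P$ and $d$, the pairs of a section $s$ and a path $s\,t=d$ form a contractible type. If $s_d$ is the section at its centre, then $(e,\varepsilon)$ amounts to a family of points of the singletons $\sum_{d'}(s_d\,t'=d')$.

Let $H$ be a precategory with cells of positive dimension in $\mathcal U_\ell$, and put $T(f):=\sum_gH(f,g)$. A cell $\alpha:H(f,g)$ induces a map $(\alpha\cdot-):T(g)\to T(f)$. A whiskering induces a map $K:T(f)\to T(Kf)$.

We define a globular family $H^+$ together with a projection $f\mapsto\bar f$ to $H$. It has the same 0-cells as $H$, and
$$H^+(f,g):=\sum_{\alpha:H(\bar f,\bar g)}\mathrm{Tr}_{T(\bar f)}\big((\bar f,1),(\bar g,\alpha)\big).$$
Identities are pairs of identities, and we put
$$(\alpha,\tau)\cdot(\beta,\sigma):=\big(\alpha\cdot\beta,\ \tau;(\alpha\cdot-)_*\sigma\big),\qquad K(\alpha,\tau):=(\bar K\alpha,\ \bar K_*\tau).\tag{2}$$

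**Lemma 4.** *$H^+$ is a precategory with cells of positive dimension in $\mathcal U_{\ell+1}$, and the projection preserves its structure definitionally. If every $T(f)$ is contractible in $H$, the same holds in $H^+$.*

*Proof.* The laws reduce to those of $H$ and $\mathrm{Tr}$, by means of the equations
$$(1\cdot-)\equiv\mathrm{id},\qquad(\alpha\cdot-)(\beta\cdot-)\equiv(\alpha\cdot\beta\cdot-),\qquad K(\alpha\cdot-)\equiv(K\alpha\cdot-)K.$$
Under the hypothesis all added components are contractible. The projection is then an equivalence on each type of cells, which gives the last claim. ∎

We set $H^{\ell+1}:=(H^\ell)^+$.

### 5.2 Eliminating a ps-context

List the non-root nodes of $\Delta$ by increasing height, and from left to right within each height. In this order, an instance in $H$ is a 0-cell $x$ followed by *entries* $(y_\nu,\alpha_\nu):T(x_\nu)$, where $x_\nu$ is determined by the earlier data. Let $\mathrm{Inst}(\Delta)$ be the resulting Σ-type. We call the entry $(x_\nu,1)$ *trivial*, and write $1_\Delta(x)$ for the instance whose entries are all trivial.

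Let $\rho$ be an instance in $H^+$, and let $\tau_\nu$ be the second component of its cell $\alpha_\nu$. Define $\rho_\nu:T(\bar x_\nu)\to\mathrm{Inst}(\Delta)$ by keeping the entries of $\bar\rho$ before $\nu$, placing the argument at $\nu$, and making all later entries trivial. The morphisms $(\rho_\nu)_*\tau_\nu$ are composable in the listed order. Their composite is
$$\tau_\Delta(\rho):\mathrm{Tr}_{\mathrm{Inst}(\Delta)}\big(1_\Delta(x),\bar\rho\big).$$
It is the identity when $\rho\equiv1_\Delta(x)$.

**Lemma 5.** *If $\theta$ is a merge or a pruning map, from instances of $\Delta'$ to instances of $\Delta$, then $\tau_\Delta(\theta\rho)\equiv\theta_*\tau_{\Delta'}(\rho)$.*

*Proof.* For a pruning map, the entry at the removed leaf is trivial and contributes an identity. At every other node $\omega$ we have $(\theta\rho)_\omega\equiv\theta\circ\rho_\omega$.

Now let $\theta$ merge two branches above a node of height $k$. Call their nodes at height $d$ respectively $\mu_d$ and $\nu_d$, and call $\xi_d$ the node of the merged branch. In our order $\mu_d$ and $\nu_d$ are consecutive, and $\xi_d$ takes their place. Composites of identities are identities. Hence $(\theta\rho)_\omega\equiv\theta\circ\rho_\omega$ at every other node $\omega$, and the factors at $\omega$ agree.

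Let $a,b$ be the cells of $\rho$ at $\mu_d,\nu_d$. By Lemma 2 the cell of $\theta\rho$ at $\xi_d$ is $a*_kb$. Write $L,R$ for the projections of the whiskerings $L_d,R_d$ in (1). By (2), the second component of this cell is
$$L_*\tau_{\mu_d}\ ;\ (L\bar a\cdot-)_*R_*\tau_{\nu_d}.\tag{3}$$
The whiskering $L$ depends only on entries of height less than $d$. The whiskering $R$ depends only on those and on the entry at $\mu_d$. It follows from (1) that
$$\theta\circ\rho_{\mu_d}\equiv(\theta\rho)_{\xi_d}\circ L,\qquad
\theta\circ\rho_{\nu_d}\equiv(\theta\rho)_{\xi_d}\circ(L\bar a\cdot-)\circ R.$$
Pushing (3) forward along $(\theta\rho)_{\xi_d}$ therefore gives the two factors of $\theta_*\tau_{\Delta'}(\rho)$ at $\mu_d$ and $\nu_d$. If one branch does not reach height $d$, its padded cell is an identity, and the corresponding factor disappears from (3). ∎

### 5.3 The translation

Fix $N<\infty$. For $n\le N$, an *$n$-operation* of arity $\Delta$ is a family of terms $(t^\ell)_{n\le\ell\le N}$, where $t^\ell(\rho)$ is an $n$-cell of $H^\ell$ depending on an instance $\rho$ of $\Delta$ in $H^\ell$. We require
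$$\overline{t^{\ell+1}(\rho)}\equiv t^\ell(\bar\rho),\qquad t^\ell(1_\Delta(x))\equiv1^n_x,\tag{4}$$
where $1^n_x$ is the iterated identity. For $n>0$ its source and target must be given by parallel $(n-1)$-operations. Two operations are equal if they are definitionally equal at every level. Variables and the composites $\mathrm{std}^n_\Delta$ are operations.

**Proposition 6.** *Let $\dim\Delta\le n\le N$. To parallel $(n-1)$-operations $u,v$ of arity $\Delta$ one can assign an $n$-operation $\mathrm{fill}_\Delta(u,v):u\to v$, respecting equality, such that:*

1. *it is $\mathrm{std}^n_\Delta$ when $u,v$ are the source and target of $\mathrm{std}^n_\Delta$;*
2. *it is $1_u$ when $\dim\Delta<n$ and $u\equiv v$;*
3. *$\mathrm{fill}_\Delta(u,v)\circ\theta\equiv\mathrm{fill}_{\Delta'}(u\circ\theta,v\circ\theta)$ for every merge $\theta$.*

*Proof.* Call $(u,v)$ *special* if it satisfies the hypothesis of 1 or of 2, and use these clauses as the definition in that case. They agree on their overlap by Lemma 2.

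For any other pair we define $c=\mathrm{fill}_\Delta(u,v)$ by recursion on the level. For an instance $\rho$ in $H^n$, consider the path
$$q:=\tau_\Delta(\rho)\big[\lambda\rho'.\ u^{n-1}\rho'=v^{n-1}\rho'\big](\mathsf{refl})\ :\ u^{n-1}\bar\rho=v^{n-1}\bar\rho.$$
The argument $\mathsf{refl}$ is well typed by (4). The type $H^n(f,g)$ and the cell $1_f$ depend only on the projections $\bar f,\bar g$. So path induction on $q$, starting from the identity, gives a cell $c^n(\rho):H^n(u^n\rho,v^n\rho)$.

Suppose that $c^\ell$ is defined and satisfies (4). For an instance $\rho$ in $H^{\ell+1}$, consider
$$r:=\tau_\Delta(\rho)\big[\lambda\rho'.\ (u^\ell\rho',1)=(v^\ell\rho',c^\ell\rho')\big](\mathsf{refl}),$$
where the identity type is that of $T(u^\ell\rho')$, which lies in $\mathcal U_\ell$. Path induction on $r$, starting from the identity, gives a morphism $\hat r$ of $\mathrm{Tr}$. Put $c^{\ell+1}(\rho):=(c^\ell(\bar\rho),\hat r)$. At $\rho\equiv1_\Delta(x)$ both $q$ and $r$ compute to $\mathsf{refl}$, so (4) holds.

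It remains to prove 3. A merge preserves the dimension of the ps-context, commutes with $\mathrm{std}$ and has a section. So $(u\circ\theta,v\circ\theta)$ satisfies the hypothesis of 1, or of 2, exactly when $(u,v)$ does. In these cases 3 is immediate. Otherwise Lemma 5 gives
$$\tau_\Delta(\theta\rho)[P]\equiv\tau_{\Delta'}(\rho)[P\circ\theta]$$
for each of the motives $P$ above. By induction on the level, $P\circ\theta$ is the corresponding motive for $(u\circ\theta,v\circ\theta)$. ∎

**Theorem 7.** *For every $N<\infty$, the family $H^N$ carries a syntactic model of $\mathsf{CaTT}^-_{sua}$ in dimension at most $N$ that presents $B$. In particular it carries such a model of $\mathsf{CaTT}_{sa}$.*

*Proof.* We translate a term of dimension $n$ at all levels $n\le\ell\le N$. Variables go to variables, and
$$[\![\mathsf{coh}_{\Delta,u\to v}[\gamma]]\!]^\ell:=\mathrm{fill}_\Delta([\![u]\!],[\![v]\!])^\ell\big([\![\gamma]\!]^\ell\big).$$
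This is defined whenever $[\![u]\!],[\![v]\!]$ are parallel operations and $[\![\gamma]\!]$ is defined, and it commutes with substitution. By induction on derivations we show that it is defined on well-typed syntax, preserves typing and equality, and sends terms in ps-contexts to operations. The last point holds because (4) is stable under substitution of operations. The congruence rules hold because $\mathrm{fill}$ respects equality.

By induction on $n$, Lemma 3(1) and Proposition 6(1) give $[\![C^n_\Delta]\!]\equiv\mathrm{std}^n_\Delta$. This proves (disc) and shows that $\mathsf{id}$ translates to $1$. With Lemma 3(2) it proves (prune) for standard coherences, since the pruned coherence again falls under Proposition 6(1). Rule (endo) is Proposition 6(2). Rule (ins) follows from Lemma 3(4) and Proposition 6(3). Finally $H^N$ presents $B$ by Lemmas 1 and 4. ∎

*Remark 1.* Lemma 5 also covers pruning maps, and pruning preserves special pairs. The proof of Proposition 6(3) therefore validates every instance of (prune), except those that turn a non-special pair into a special one. The next section shows that two such instances, both for the interchanger, already cause the obstruction.

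## 6 The obstruction to strict units

Throughout this section we assume (T1) and (T2).

### 6.1 Sequentiality

**Lemma 8.** *Let $E$ be a well-typed normal term in which $x$ or $y$ occurs, and let $o$ contain neither. Then $x$ occurs in every reduct of $E[o/y]$, or $y$ occurs in every reduct of $E[o/x]$.*

*Proof.* If $E$ is neutral with head $x$, then every reduct of $E[o/y]$ has head $x$. The case of head $y$ is symmetric. Otherwise $E$ starts with a constructor, or is neutral with some other head. This outer shape survives both substitutions and all reductions, which can only act inside its normal arguments. One of these arguments contains $x$ or $y$, and we conclude by induction. ∎

Fix a type $\Omega$, a term $o:\Omega$ and a binary operation with $x\cdot o\equiv x\equiv o\cdot x$. Let $x,y,g:\Omega$ be fresh variables.

A *spine* is a variable followed by projections and applications to variables, none of these variables being $x$, $y$ or $g$. An *expansion* of a spine $n$ is a normal term η-equivalent to it. Since η-contraction is confluent, an expansion of $n$ has one of three forms:

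- $\lambda w.E$, where $E$ is an expansion of $n\,w$;
- a pair of expansions of $\mathrm{pr}_1n$ and $\mathrm{pr}_2n$;
- the spine $n$ with its arguments replaced by expansions of them.

If a spine and an expansion of the third form are both well typed, then their types are definitionally equal. This follows by induction along the spine, applying (T2) to each argument.

**Lemma 9.** *Let $\Gamma$ be a context containing $x,y$, and let $C(g)$ be a normal type in $(\Gamma,g:\Omega)$ in which $x,y$ do not occur. Suppose that in $\Gamma$ a spine $n$ has type $C(x\cdot y)$ and an expansion $E$ of $n$ has type $C(y\cdot x)$. Then $g$ does not occur in $C$.*

*Proof.* We prove this together with the statement in which $x$ and $y$ are exchanged, by induction on the number of symbols Π and Σ in $C$.

Suppose $C=\sum_{w:C_1}C_2$. Apply the induction hypothesis to $\mathrm{pr}_1n$ and the normal form of $\mathrm{pr}_1E$. It shows that $g$ does not occur in $C_1$. The two first projections then have the same type, so they are definitionally equal by (T2). The type $C_2[\mathrm{pr}_1n/w]$ is normal, and the induction hypothesis applies to it with the two second projections. So $g$ does not occur in $C_2$.

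Suppose $C=\prod_{w:C_1}C_2$. Add a variable $w:C_1(y\cdot x)$. The normal form $E'$ of $E\,w$ is an expansion of the pre-term $n\,w$. Descending through its abstractions and pairs, we reach a well-typed subterm $\tilde n\,W$ in some extended context. Here $\tilde n$ is an expansion of $n$ of the third form, and $W$ is an expansion of $w$. Then $\tilde n$ has type $C(x\cdot y)$, so $W$ has type $C_1(x\cdot y)$. The induction hypothesis with $x,y$ exchanged shows that $g$ does not occur in $C_1$. Hence $n\,w$ is well typed, and the induction hypothesis applies to $C_2$ with $n\,w$ and $E'$.

Suppose finally that $C$ is neither a Π-type nor a Σ-type. Then $C(y\cdot x)$ is not definitionally equal to one, since substituting $o$ for $x$ would make $C(y)$ so. Hence $E$ has the third form, and
$$C(x\cdot y)\equiv C(y\cdot x).$$
Let $S$ be a normal form of the left side. By (T2), $S$ is η-equivalent to the type obtained from it by exchanging $x$ and $y$. But η-equivalence preserves which of these two variables occurs first, reading from left to right. So neither occurs in $S$. Substituting $o$ for $y$ gives $C(x)\equiv S$, and by (T2) the variable $x$ does not occur in $C(x)$. ∎

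**Proposition 10.** *Let $A(g)$ be a family of types over $\Omega$. Suppose that*
$$x:\Omega,\ y:\Omega,\ z:A(x\cdot y)\ \vdash\ M:A(y\cdot x)$$
*with $M[o/y]\equiv z$ and $M[o/x]\equiv z$. Then $A(g)\equiv A(g')$ for all $g,g':\Omega$.*

*Proof.* Let $E$ be a normal form of $M$. By (T2), the normal forms of $E[o/y]$ and $E[o/x]$ have $z$ as their only free variable. By Lemma 8, neither $x$ nor $y$ occurs in $E$. Thus $E$ is the same pre-term as $E[o/y]$, and it is an expansion of $z$ by (T2). By Lemma 9, $g$ does not occur in the normal form of $A(g)$. ∎

*Remark 2.* This applies beyond CaTT. Take a braided monoidal category defined in $\mathbb T$. Suppose that the unit laws for composition and for the tensor of objects are definitional, and that braiding with the unit on either side is definitionally an identity. Composition with the braiding is then such a term $M$, so $\mathrm{Hom}(h,g)\equiv\mathrm{Hom}(h,h)$ for all objects $h,g$.

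### 6.2 Models of pruning

**Theorem 11.** *Assume (T1) and (T2). The following are equivalent.*

1. *$\mathbb T$ proves that $B$ is a 1-type.*
2. *$\mathsf{CaTT}_{sua}$ has a syntactic model in all dimensions that presents $B$.*
3. *$\mathsf{CaTT}_{su}$ has a syntactic model in all dimensions that presents $B$.*
4. *CaTT with (prune) and (disc) has a syntactic model in dimension at most 3 that presents $B$.*

*Proof.* The implications from 2 to 3 and from 3 to 4 are obtained by restriction.

*From 4 to 1.* We first compute in CaTT with (prune) and (disc). Write $\cdot$ for binary composition along a boundary of codimension one, and $*$ for the whiskering of a 2-cell by a 1-cell. Pruning followed by disc removal gives the unit laws for $\cdot$, and shows that whiskering by an identity 1-cell has no effect. Whiskering a doubly iterated identity by a 1-cell $f$ prunes, in two steps, to $\mathsf{coh}_{D^1,f\to f}$, which is $\mathsf{id}(f)$.

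Over the ps-context of two horizontally composable cells $\alpha:f\to f'$ and $\beta:g\to g'$, consider the interchanger
$$\chi:(\alpha*g)\cdot(f'*\beta)\to(f*\beta)\cdot(\alpha*g').$$
If $\beta$ is a doubly iterated identity, two prunings turn $\chi$ into a coherence over $D^2$. By the equations above its type is $\alpha\to\alpha$, so it is $\mathsf{id}(\alpha)$. The same holds with $\alpha$ and $\beta$ exchanged.

Now let $H$ be the model, and add a variable $b:H_0$ to the context. Put $\Omega:=H(1_b,1_b)$ and $o:=1_{1_b}$. For $x,y:\Omega$ we have obtained
$$x\cdot o\equiv x\equiv o\cdot x,\qquad\chi(x,y):H(x\cdot y,y\cdot x),\qquad\chi(x,o)\equiv1_x,\qquad\chi(o,y)\equiv1_y.$$
Add a variable $h:\Omega$, and apply Proposition 10 to $A(g):=H(h,g)$ and $M:=z\cdot\chi(x,y)$. It gives $H(h,g)\equiv H(h,h)$, so $1_h$ inhabits $H(h,g)$. As the model presents $B$, we get $h=g$ for all $h,g:\Omega$, and $\Omega$ is equivalent to the double loop space of $H_0$ at $b$. All double loop spaces of $B$ are therefore contractible. So $B$ is a 1-type [24, Theorem 7.2.9].

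*From 1 to 2.* In dimension at most 2 we use the cells of $H^0$, and interpret every coherence of dimension $n$ over $\Delta$ by $\mathrm{std}^n_\Delta$. This is well typed. Indeed a 1-dimensional term is interpreted by the composite of the path formed by its 1-dimensional variables, and the side condition on a coherence determines that path. The four rules hold by Lemmas 2 and 3.

In dimension $n\ge3$ we take every type of cells to be $\mathbf 1\to\mathbf 1$. We interpret a coherence by composing, as functions and from left to right, the $n$-dimensional variables of its ps-context. An empty composite is the identity function. This validates (disc), (endo) and (prune). It validates (ins) because the $n$-dimensional variables of a block are consecutive.

Since $B$ is a 1-type, the types of 2-cells are propositions. As $\mathbf 1\to\mathbf 1$ is contractible, the model presents $B$. ∎

**Corollary 12.** *Assume (T1) and (T2), and that $\mathbb T$ does not prove that $B$ is a 1-type. Let $\mathcal R$ be a set of the four rules that contains (disc). Then CaTT with $\mathcal R$ has, for every finite $N$, a syntactic model in dimension at most $N$ presenting $B$ if and only if $\mathcal R$ omits (prune).*

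*Proof.* Combine Theorems 7 and 11. ∎

The hypothesis on $B$ holds for a type variable whenever $\mathbb T$ has a model in simplicial sets. This is the case for Martin-Löf type theory with univalence [15].

## 7 Generating identity proofs

The model of Theorem 7 replaces identity types by equivalent types. We now show that it proves the same statements as the translation of [4], which we denote by $(-)^\circ$.

**Proposition 13.** *Let $\Gamma\vdash A$ be a type of CaTT. From a term $\Gamma\vdash t:A$ of $\mathsf{CaTT}^-_{sua}$ one obtains a term of type $A^\circ$ in the context $\Gamma^\circ$ of $\mathbb T$.*

*Proof.* Choose $N$ bounding all dimensions involved, and write $(-)'$ for the translation into $H^N$. We define maps $\epsilon$ from iterated identity types to cells of $H^N$. On $B$ the map is the identity. Given paths $r:\epsilon p=f$ and $s:\epsilon q=g$, define
$$\epsilon:(p=q)\to H^N(f,g)$$
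by path induction on $r$, $s$ and the argument, starting from $1_{\epsilon p}$. As $H^N$ presents $B$, these maps are equivalences, by induction on the dimension.

For a CaTT context $\Gamma$, let $\tilde\Gamma$ contain for each variable $x$ three variables $x^\circ$, $x'$ and $\tilde x:\epsilon x^\circ=x'$. Simultaneously we construct for each CaTT term $u$ a path $\tilde u:\epsilon u^\circ=u'$, compatibly with substitution. In both places $\epsilon$ is taken relative to the paths already constructed for the boundary.

It suffices to treat a coherence $c$ over a ps-context $\Delta$. Path induction reduces $\tilde\Delta$ to the instance in which every $x^\circ$ is an iterated reflexivity, every $x'$ is an iterated identity, and every $\tilde x$ is $\mathsf{refl}$. At this instance every $u^\circ$ computes to an iterated reflexivity by [4, §5], and every $u'$ computes to an iterated identity by (4). Inductively, $\tilde u$ computes to $\mathsf{refl}$ for the terms $u$ in the type of $c$. So $\mathsf{refl}$ has the required type, and the resulting path $\tilde c$ again computes to $\mathsf{refl}$ at this instance.

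Finally, extend the variables of $\Gamma^\circ$ to an instance of $\tilde\Gamma$ by $x':=\epsilon x^\circ$ and $\tilde x:=\mathsf{refl}$. Then $\epsilon^{-1}(t')$ has type $A^\circ$. ∎

**The Eckmann-Hilton cell.** Let $a,b:\mathsf{id}(x)\to\mathsf{id}(x)$. Whiskerings are standard coherences, so in $\mathsf{CaTT}^-_{sua}$ whiskering by an identity has no effect. The single coherence $\chi(a,b)$ therefore has type $a\cdot b\to b\cdot a$, as it does in $\mathsf{CaTT}_{su}$ [11]. Proposition 13 turns it into the identity proof that serves as the main example of [4], with no unitor written by hand. By Proposition 10, no encoding with these unit laws can also make both $\chi(a,1)$ and $\chi(1,b)$ compute to identities, unless $B$ is a 1-type.

**Limits of the results.** We do not know whether one model of $\mathsf{CaTT}_{sa}$ can serve all dimensions at once, and we have not treated pruning without disc removal. Theorem 11 concerns syntactic models as defined in Section 3.3. It does not exclude translations that first rewrite a semistrict derivation into a weak one. Nor does it cover targets with η for the unit type, definitional proof irrelevance or cubical path types.
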